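\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\tE}{\mathtt{E}}
\newcommand{\hh}{\mathtt{h}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Div}{div}

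\title[A direct proof of well-posedness for a L\'evy driven SPDE]
{A direct proof of well-posedness for a nonlinear SPDE driven by L\'evy noise, with applications to optimal control and invariant measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonlinear stochastic PDE, L\'evy noise, strong solution, $L^1$-stability, weak optimal control, invariant measure}

\begin{document}

\begin{abstract}
We give a short proof of the well-posedness theorem of Kavin and Majee for a controlled parabolic equation with multiplicative L\'evy noise. The flux is monotone and coercive in the gradient, has $p$-type growth with $p>2$, and is Lipschitz in the unknown. The noise coefficients act pointwise and are Lipschitz. After delaying and projecting the noise coefficient, we solve the equation path by path. One logarithmic $L^1$-estimate then shows both that the solution is unique and that these approximations form a Cauchy sequence on the given probability space. This proof needs no tightness, no Skorokhod representation and no Yamada--Watanabe theorem. From the same construction we obtain a weak optimal control and, for the uncontrolled equation, an invariant measure. The jump coefficient need not be a contraction, and the invariant measure requires no additional dissipativity condition.
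\end{abstract}

\maketitle

\section{Introduction}

Fix a bounded Lipschitz domain $D\subset\R^d$, a time $T>0$ and a stochastic basis $(\Omega,\cF,\PP,\{\cF_t\}_{t\ge0})$ with the usual conditions. The basis carries a cylindrical Wiener process $W=\sum_j e_jW_j$ in $L^2(D)$ and an independent time-homogeneous Poisson random measure $N$ on a $\sigma$-finite measure space $(\tE,\mathcal E,m)$, with compensated measure $\widetilde N$. As usual, $(W,N)$ is adapted and its increments after time $t$ are independent of $\cF_t$. The subject of this article is the equation
\begin{equation}\label{eq:spde}
\begin{aligned}
\mathrm du-\Div_x\big(\tA(x,u,\nabla u)+\vec F(u)\big)\dd t&=U\dd t+\hh(u)\dd W(t)+\int_{\tE}\eta(x,u;z)\,\widetilde N(\mathrm dz,\mathrm dt),\\
u|_{(0,T)\times\partial D}&=0,\qquad u(0)=u_0 .
\end{aligned}
\end{equation}
Here $\tA$ is a flux of Leray--Lions type with growth exponent $p>2$, the functions $\vec F$, $\hh$, $\eta$ are Lipschitz in $u$, and $U$ is a control. Section~\ref{sec:frame} lists the assumptions. Because the flux depends on $u$, the drift need not be monotone, and weak convergence of approximate solutions does not suffice to identify their limit.

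The usual remedy is stochastic compactness. Vallet and Zimmermann used it for the $p$-Laplace equation with convection and multiplicative Wiener noise \cite{VZ19}, and for a general flux with additive Wiener noise \cite{VZ21}. Majee \cite{M20} treated the $p$-Laplace case with jumps. For \eqref{eq:spde} itself, Kavin and Majee \cite{KM} proved well-posedness, together with the existence of a weak optimal control and of an invariant measure. They discretize in time, verify the Aldous condition, and change the probability space by the Jakubowski--Skorokhod theorem. After constructing a martingale solution there, they prove path-wise uniqueness by the $L^1$-method and return to the given space through a theorem of Yamada--Watanabe type. The same general plan, with other approximations, underlies the results on fully locally monotone equations of R\"ockner, Shang and Zhang \cite{RSZ} and of Kumar and Mohan \cite{KuM}, and the later work of Schmitz and Zimmermann \cite{SZ} on Wiener noise with a H\"older coefficient.

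\subsection{Aim and outline of the paper}
Our aim is to construct the solution directly on the given basis. The observation behind the proof is that the uniqueness argument can be made quantitative, and then gives existence too. We test the difference $w$ of two approximate solutions with $\beta'(w)$, where
\[
\beta''(r)=\frac1{e^{-\ell}+|r|},\qquad \ell>0 .
\]
Then $\beta(r)\ge\ell|r|-1$. On the other hand $|r|\beta''(r)\le1$, so the failure of monotonicity costs no more than the energy, whatever $\ell$ is. An error of mean square size $\eps$ in the noise coefficient therefore moves the solution by $O(1/\log(1/\eps))$ in $L^1$. It remains to find approximations whose only error lies in the noise coefficient. We get them by delaying this coefficient and projecting it onto a finite-dimensional space, which reduces \eqref{eq:spde} to a deterministic equation on each time step.

From stochastic analysis, the well-posedness proof uses only the It\^o isometry, the Davis inequality and the It\^o formula for the square of the norm. No It\^o formula for $\beta$ is required, and the Wiener and jump parts are handled by the same elementary inequality. The approximations are also fixed functions of the initial datum, the control and the noise, and they converge uniformly over bounded sets of data. This leads to short proofs of the other two results of \cite{KM}.

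Several of the ingredients are known. Functions with $\beta''(r)\approx1/|r|$ go back to Yamada and Watanabe \cite{YW}, and Gy\"ongy and R\'asonyi \cite{GR} used them to obtain logarithmic rates for Euler schemes of scalar SDEs. Closest in spirit is the work of Dareiotis, Gerencs\'er and Gess \cite{DGG}, who construct entropy solutions of stochastic porous media equations from an $L^1$-stability estimate without a compactness argument. Hofmanov\'a and Zhang \cite{HZ} gave a direct construction for non-degenerate quasilinear equations with Wiener noise. We replace the chain rule by convexity and time differences as Alt and Luckhaus \cite{AL} do. The delay is Tonelli's classical device; Kuttler and Li \cite{KL} apply it to a non-monotone drift with additive noise. Subtracting an additive noise is standard as well, and the deterministic step follows the Galerkin--Minty method of \cite{Lions}.

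Section~\ref{sec:frame} contains the assumptions and the statements. Well-posedness is proved in Section~\ref{sec:wp}. Sections~\ref{sec:control} and~\ref{sec:inv} deal with the control problem and the invariant measure.

\section{Technical framework and statement of the main results}\label{sec:frame}

We write $H=L^2(D)$, with norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$, and $V=W^{1,p}_0(D)$, with norm $\|v\|_V=\|\nabla v\|_{L^p}$. The pairing between $V'=W^{-1,p'}(D)$ and $V$ is $\langle\cdot,\cdot\rangle$, where $p'=p/(p-1)$. Since $p>2$, the space $V$ is compactly embedded in $H$. We put $\Omega_T=\Omega\times(0,T)$. Constants $C$ depend only on $D$, $T$ and the coefficients of the equation, and never on the stochastic basis, on $u_0$ or on $U$.

\subsection{Technical assumptions}
\begin{itemize}
\item[\bf A.1] $u_0\in L^2(\Omega,\cF_0;H)$, and $U\in L^2(\Omega_T;H)$ is predictable. We measure the size of these data by
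\[
B:=1+\E\|u_0\|^2+\E\int_0^T\|U\|^2\dd t .
\]
\item[\bf A.2] $p>2$, and $\tA:D\times\R\times\R^d\to\R^d$ is a Carath\'eodory function. There are $C_1>0$, $C_2,C_3,C_4\ge0$, $K_1\in L^1(D)$ and non-negative $K_2,K_3\in L^{p'}(D)$ such that, for a.e.\ $x$ and all $r,s,\xi,\zeta$,
\begin{itemize}
\item[(i)] $(\tA(x,r,\xi)-\tA(x,r,\zeta))\cdot(\xi-\zeta)\ge0$,
\item[(ii)] $\tA(x,r,\xi)\cdot\xi\ge C_1|\xi|^p-K_1(x)$,
\item[(iii)] $|\tA(x,r,\xi)|\le C_2|\xi|^{p-1}+C_3|r|^{p-1}+K_2(x)$,
\item[(iv)] $|\tA(x,r,\xi)-\tA(x,s,\xi)|\le(C_4|\xi|^{p-1}+K_3(x))\,|r-s|$.
\end{itemize}
\item[\bf A.3] $\vec F:\R\to\R^d$ is Lipschitz and vanishes at $0$.
\item[\bf A.4] $\mathcal E$ is countably generated, $\eta$ is measurable, and $\hh(v)e_j=\hh_j(v(\cdot))$ for functions $\hh_j:\R\to\R$. The map
\[
\sigma(x,r):=\big((\hh_j(r))_{j\ge1},\,\eta(x,r;\cdot)\big)
\]
takes values in the separable Hilbert space $\cK:=\ell^2\oplus L^2(\tE,m)$, and for some $\Lambda\ge0$,
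\[
|\sigma(x,r)-\sigma(x,s)|_{\cK}\le\Lambda|r-s|,\qquad\int_D|\sigma(x,0)|_{\cK}^2\dd x<\infty .
\]
\end{itemize}

\begin{rem}
Assumptions A.1--A.3 are those of \cite{KM}, except that $u_0$ may be random. The three assumptions of \cite{KM} on the noise imply A.4, with $\Lambda^2=L_\sigma+(\lambda^*)^2c_\gamma$ in the notation used there. We do not need their restrictions $\lambda^*<1$ and $\gamma\le1$, which make $\eta$ a contraction in $u$, nor any continuity of $\eta$ in $x$.
\end{rem}

It is convenient to treat the two noises as one, $Z=(W,N)$. Let $\cH=L^2(D;\cK)$. For a predictable $\Sigma=((\Sigma^j)_{j\geq 1},\Sigma^0)\in L^2(\Omega_T;\cH)$, set
\[
M(t)=\int_0^t\Sigma\dd Z:=\sum_{j\ge1}\int_0^t\Sigma^j\dd W_j+\int_0^t\!\!\int_{\tE}\Sigma^0\,\widetilde N(\mathrm dz,\mathrm ds).
\]
This is a c\`adl\`ag $H$-valued martingale, and the It\^o isometry reads
\begin{equation}\label{eq:iso}
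\E\|M(t)\|^2=\E[M]_t=\E\int_0^t\|\Sigma\|_{\cH}^2\dd s .
\end{equation}
We regard $\sigma$ as a Lipschitz map $H\to\cH$, and we put $\cA v=-\Div_x(\tA(\cdot,v,\nabla v)+\vec F(v))$. The operator $\cA:V\to V'$ is continuous. Since $\int_D\vec F(v)\cdot\nabla v\dd x=0$ for $v\in V$,
\begin{equation}\label{eq:A}
\langle\cA v,v\rangle\ge C_1\|v\|_V^p-\|K_1\|_{L^1},\qquad\|\cA v\|_{V'}\le C(1+\|v\|_V^{p-1}).
\end{equation}
By Young's inequality and $p>2$, it follows that for $v,y\in V$ and $f\in H$,
\begin{equation}\label{eq:young}
2\langle f-\cA v,v-y\rangle+\|\sigma(v)\|_{\cH}^2\le-C_1\|v\|_V^p+C\big(1+\|y\|_V^p+\|f\|^{p'}\big),
\end{equation}
with $C$ independent of $T$.

\subsection{Notion of solutions and main theorem}

\begin{defi}\label{def:sol}
A \emph{strong solution} of \eqref{eq:spde} is an adapted, weakly c\`adl\`ag, $H$-valued process $u$ with
\[
\cN(u):=\E\Big[\sup_{t\le T}\|u(t)\|^2+\int_0^T\|u\|_V^p\dd t\Big]<\infty
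\]
such that, almost surely and for all $t\in[0,T]$,
\[
u(t)=u_0+\int_0^t(U-\cA u)\dd s+\int_0^t\sigma(u(s-))\dd Z\qquad\text{in }V'.
\]
A \emph{weak solution} is a tuple $\pi=(\Omega,\cF,\PP,\{\cF_t\},W,N,u,U)$ consisting of a stochastic basis, a noise, a control as in A.1, and a strong solution for these.
\end{defi}

A solution may jump at the jump times of $N$. The predictability asked for in \cite{KM} is therefore understood to refer to the version $u(\cdot-)$, which equals $u$ a.e.\ on $\Omega_T$.

\begin{thm}[Well-posedness]\label{thm:main}
Assume {\rm A.1--A.4}. Then \eqref{eq:spde} has a strong solution $u$, which is unique up to indistinguishability. Its paths are c\`adl\`ag in the norm of $H$, and
\begin{equation}\label{eq:bound}
\cN(u)\le C\Big(1+\E\|u_0\|^2+\E\int_0^T\|U\|^2\dd t\Big).
\end{equation}
If $v$ is the solution with the same control and initial datum $v_0$, then
\begin{equation}\label{eq:L1}
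\E\|u(t)-v(t)\|_{L^1}\le e^{2\Lambda^2t}\,\E\|u_0-v_0\|_{L^1},\qquad t\in[0,T].
\end{equation}
\end{thm}

A strong solution provides a weak solution with the same control, so this contains \cite[Theorems 2.1--2.3]{KM}. The summand $1$ in \eqref{eq:bound} is not displayed in \cite{KM}. It cannot be omitted, because $u=0$ is not a solution when $\sigma(0)\ne0$.

For the control problem, fix a deterministic $u_0\in H$, a target $u_{\rm det}\in L^p(0,T;V)$ and a Lipschitz function $\Psi:H\to\R$. The cost of a weak solution $\pi$ is
\[
\cJ(\pi)=\E\Big[\int_0^T\big(\|u-u_{\rm det}\|^2+\|U\|^2\big)\dd t+\Psi(u(T))\Big].
\]

\begin{thm}[Weak optimal control]\label{thm:control}
Assume {\rm A.2--A.4}, and let $u_0$, $u_{\rm det}$, $\Psi$ be as above. Then $\cJ$ attains its infimum over all weak solutions with initial datum $u_0$.
\end{thm}

\subsection{Invariant measure}
Take $U=0$, and let $u(t,v)$ be the solution starting from $v\in H$. By uniqueness it is defined for all $t\ge0$. For bounded Borel $\phi:H\to\R$ put $P_t\phi(v)=\E\,\phi(u(t,v))$.

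\begin{thm}[Invariant measure]\label{thm:inv}
Assume {\rm A.2--A.4}. Then $\{P_t\}$ is a Markov semigroup, and there is a Borel probability measure $\mu$ on $H$ such that $\int P_t\phi\dd\mu=\int\phi\dd\mu$ for all $t\ge0$ and all bounded Borel $\phi$.
\end{thm}

Theorems~\ref{thm:control} and~\ref{thm:inv} contain \cite[Theorems 2.4 and 2.5]{KM}. The second of these is stated there under an additional dissipativity condition.

\section{Well-posedness of solution}\label{sec:wp}

\subsection{Energy identity}
We use the It\^o formula of Gy\"ongy and Krylov \cite{GK} in the following form. Let $u_0\in L^2(\Omega,\cF_0;H)$, let $\Sigma\in L^2(\Omega_T;\cH)$ be predictable, and let $g$ be progressively measurable with paths in $L^{p'}(0,T;V')$. Suppose that almost all paths of
\[
u(t)=u_0+\int_0^tg\dd s+M(t),\qquad M(t)=\int_0^t\Sigma\dd Z,
\]
belong to $L^p(0,T;V)$. Then, almost surely, $u$ is c\`adl\`ag in $H$ and for all $t$,
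\begin{equation}\label{eq:ito}
\|u(t)\|^2=\|u_0\|^2+2\int_0^t\langle g,u\rangle\dd s+2\int_0^t(u(s-),\mathrm dM(s))+[M]_t .
\end{equation}

\begin{lem}\label{lem:energy}
In this situation, suppose that $2\langle g,u\rangle\le\alpha-\gamma$ a.e.\ on $\Omega_T$, where $\alpha,\gamma\ge0$ are measurable and $\alpha\in L^1(\Omega_T)$. Then
\begin{gather}
\E\Big[\sup_{t\le T}\|u(t)\|^2+\int_0^T\gamma\dd t\Big]\le C\,\E\Big[\|u_0\|^2+\int_0^T\big(\alpha+\|\Sigma\|_{\cH}^2\big)\dd t\Big],\label{eq:sup}\\
\E\|u(t)\|^2=\E\|u_0\|^2+\E\int_0^t\big(2\langle g,u\rangle+\|\Sigma\|_{\cH}^2\big)\dd s .\label{eq:energy}
\end{gather}
\end{lem}

\begin{proof}
Let $\tau=T\wedge\inf\{t:\|u(t)\|>R\}$. The inequalities of Davis and Young give
\[
2\,\E\sup_{t\le\tau}\Big|\int_0^t(u(s-),\mathrm dM(s))\Big|\le\frac12\,\E\sup_{t<\tau}\|u(t)\|^2+C\,\E[M]_T .
\]
Insert this in \eqref{eq:ito}, absorb the first term, which is finite, and let $R\to\infty$. With \eqref{eq:iso} this proves \eqref{eq:sup}. The stochastic integral in \eqref{eq:ito} is then a martingale, and \eqref{eq:energy} follows.
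\end{proof}

In particular, if $g=U-\cA u$, then \eqref{eq:young} with $y=0$ and \eqref{eq:sup} give
\begin{equation}\label{eq:apriori}
\cN(u)\le C\Big(B+\E\int_0^T\|\Sigma\|_{\cH}^2\dd t\Big).
\end{equation}

\subsection{A logarithmic $L^1$-estimate}
The next lemma is the main step of the proof.

\begin{lem}\label{lem:key}
Let $u,v\in L^p(\Omega_T;V)$ be progressively measurable, and suppose that $w=u-v$ satisfies
\[
w(t)=w_0-\int_0^t(\cA u-\cA v)\dd s+\int_0^t\Theta\dd Z,
\]
where $w_0\in L^2(\Omega,\cF_0;H)$ and $\Theta$ is predictable. Suppose also that $|\Theta|_{\cK}\le\Lambda|w|+\rho$ a.e.\ on $\Omega_T\times D$, for some $\rho\in L^2(\Omega_T;H)$. Then, for all $\ell>0$ and $t\in[0,T]$,
\[
\E\|w(t)\|_{L^1}\le e^{2\Lambda^2t}\Big\{\E\|w_0\|_{L^1}+\frac C\ell\,\E\Big[\|w_0\|^2+\int_0^T\big(1+\|u\|_V^p+\|v\|_V^p+e^{\ell}\|\rho\|^2\big)\dd s\Big]\Big\},
\]
with $C$ independent of $\ell$.
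\end{lem}

\begin{proof}
\textbf{Step (i): the test function.} Put
\[
\beta(r)=\int_0^{|r|}\log(1+e^\ell s)\dd s,\qquad b(r)=\frac{\beta'(r)}r,\qquad b(0)=e^\ell .
\]
Then $\beta\in C^2(\R)$ is convex, with $\beta''(r)=(e^{-\ell}+|r|)^{-1}$. As $\beta'$ is concave on $[0,\infty)$, the continuous function $b$ decreases in $|r|$. Moreover, $\ell+\log s\le\beta'(s)\le\ell+s$ for $s>0$. Hence
\begin{equation}\label{eq:beta}
\ell|r|-1\le\beta(r)\le\ell|r|+r^2,\qquad|r|\beta''(r)\le1,\qquad0<b\le e^\ell,\qquad r^2b(r)\le2\beta(r).
\end{equation}
The function $s\mapsto\beta(\sqrt s)$ has the decreasing derivative $\frac12b(\sqrt s)$, so it lies below its tangent at $s=r^2$. Evaluating at $s=(r+y)^2$, we get
\begin{equation}\label{eq:taylor}
\beta(r+y)\le\beta(r)+\beta'(r)y+\tfrac12b(r)y^2\qquad\text{for all }r,y\in\R .
\end{equation}

\noindent\textbf{Step (ii): a chain inequality.} Put $g=\cA v-\cA u$ and $\Phi(t)=\E\int_D\beta(w(t))\dd x$. We claim that
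\begin{equation}\label{eq:chain}
\Phi(t)\le\Phi(0)+\E\int_0^t\Big(\langle g,\beta'(w)\rangle+\frac12\int_Db(w)|\Theta|_{\cK}^2\dd x\Big)\dd s .
\end{equation}
Here $\beta'(w)\in L^p(\Omega_T;V)$, because $\beta''$ is bounded and $\beta'(0)=0$. By Lemma~\ref{lem:energy} with $\alpha=2|\langle g,w\rangle|$, the c\`adl\`ag process $w$ satisfies $\E\sup_t\|w(t)\|^2<\infty$. By \eqref{eq:iso}, it almost surely does not jump at a given time. Thus $\Phi$ is continuous.

For negative times set $w=w_0$, $g=0$, $\Theta=0$ and $\cF_s=\cF_0$. Let $\delta>0$, let $s$ be such that $w(s)\in L^p(\Omega;V)$, and put $Y=\int_{s-\delta}^s\Theta\dd Z$. Then
\[
w(s)-\int_{s-\delta}^sg\dd r=w(s-\delta)+Y .
\]
Apply $\int_D\beta(\cdot)\dd x$ to both sides. Bounding the left side from below by convexity and the right side from above by \eqref{eq:taylor}, we find
\begin{multline*}
\int_D\beta(w(s))\dd x-\Big\langle\int_{s-\delta}^sg\dd r,\beta'(w(s))\Big\rangle\\
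\le\int_D\Big(\beta(w(s-\delta))+\beta'(w(s-\delta))Y+\tfrac12b(w(s-\delta))Y^2\Big)\dd x .
\end{multline*}
The term linear in $Y$ has mean zero. For the quadratic term we apply \eqref{eq:iso} to the integrand $b(w(s-\delta))^{1/2}\Theta\,\mathbf 1_{(s-\delta,s]}$, whose first factor is bounded and $\cF_{s-\delta}$-measurable. With the notation $[f]_\delta(s)=\delta^{-1}\int_{s-\delta}^sf\dd r$, we obtain for a.e.\ $s$
\[
\frac{\Phi(s)-\Phi(s-\delta)}\delta\le\E\big\langle[g]_\delta(s),\beta'(w(s))\big\rangle+\frac12\,\E\int_Db(w(s-\delta))\,\big[|\Theta|_{\cK}^2\big]_\delta(s)\dd x .
\]
Integrate over $(0,t)$ and let $\delta\to0$. The left side becomes $[\Phi]_\delta(t)-\Phi(0)$, which tends to $\Phi(t)-\Phi(0)$. On the right, $[g]_\delta\to g$ in $L^{p'}(\Omega_T;V')$ and $[|\Theta|_{\cK}^2]_\delta\to|\Theta|_{\cK}^2$ in $L^1(\Omega_T\times D)$, while $b(w(\cdot-\delta))\to b(w)$ boundedly and in measure. This proves \eqref{eq:chain}.

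\smallskip
\noindent\textbf{Step (iii): conclusion.} We have $\nabla\beta'(w)=\beta''(w)\nabla w$. Add and subtract $\tA(x,u,\nabla v)$ in $g$, and use A.2(i), A.2(iv) and A.3. Since $|w|\beta''(w)\le1$,
\[
\langle g,\beta'(w)\rangle\le\int_D|w|\beta''(w)\big(C_4|\nabla v|^{p-1}+K_3+\operatorname{Lip}\vec F\big)|\nabla w|\dd x\le C\big(1+\|u\|_V^p+\|v\|_V^p\big).
\]
By \eqref{eq:beta} we also have
\[
\tfrac12b(w)|\Theta|_{\cK}^2\le b(w)(\Lambda^2w^2+\rho^2)\le2\Lambda^2\beta(w)+e^\ell\rho^2 .
\]
Therefore \eqref{eq:chain} and Gronwall's lemma yield
\[
\Phi(t)\le e^{2\Lambda^2t}\Big(\Phi(0)+C\,\E\int_0^T\big(1+\|u\|_V^p+\|v\|_V^p+e^\ell\|\rho\|^2\big)\dd s\Big).
\]
Finally, $\Phi(t)\ge\ell\,\E\|w(t)\|_{L^1}-|D|$ and $\Phi(0)\le\ell\,\E\|w_0\|_{L^1}+\E\|w_0\|^2$. Division by $\ell$ ends the proof.
\end{proof}

\subsection{Identification of weak limits}
We use the following form of Minty's argument twice, with $S=(0,T)$ and with $S=\Omega_T$.

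\begin{lem}\label{lem:minty}
Let $S$ be a finite measure space. Suppose that $u_n\to u$ in $L^2(S;H)$, $u_n\wto u$ in $L^p(S;V)$, $\cA u_n\wto\chi$ in $L^{p'}(S;V')$, and $\limsup_n\int_S\langle\cA u_n,u_n\rangle\le\int_S\langle\chi,u\rangle$. Then $\chi=\cA u$.
\end{lem}

\begin{proof}
All integrals in this proof are over $S\times D$. Along a subsequence, $u_n\to u$ a.e.\ and $G_n:=\tA(x,u_n,\nabla u_n)\wto G$ in $L^{p'}$. Since $\vec F(u_n)\to\vec F(u)$ in $L^2$, we have $\chi=-\Div_x(G+\vec F(u))$. The last hypothesis thus says that $\limsup_n\int G_n\cdot\nabla u_n\le\int G\cdot\nabla u$.

Let $\zeta\in L^p(S\times D)^d$, and let $I_n$ be the indicator of $\{|u_n-u|\le1\}$. Using A.2(i) where $I_n=1$ and A.2(ii) elsewhere, we get
\[
G_n\cdot\nabla u_n\ge G_n\cdot I_n\zeta+I_n\tA(x,u_n,\zeta)\cdot(\nabla u_n-\zeta)-(1-I_n)K_1 .
\]
By A.2(iii) and dominated convergence, $I_n\zeta\to\zeta$ in $L^p$, $I_n\tA(x,u_n,\zeta)\to\tA(x,u,\zeta)$ in $L^{p'}$, and $(1-I_n)K_1\to0$ in $L^1$. Integrating and passing to the limit gives
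\[
\int\big(G-\tA(x,u,\zeta)\big)\cdot(\nabla u-\zeta)\ge0 .
\]
Take $\zeta=\nabla u-\eps\xi$ with an arbitrary $\xi\in L^p(S\times D)^d$, divide by $\eps$, and let $\eps\downarrow0$. It follows that $G=\tA(x,u,\nabla u)$.
\end{proof}

\subsection{The deterministic problem}

\begin{prop}\label{prop:det}
Let $y_0\in H$, $f\in L^2(0,T;H)$ and $M\in L^p(0,T;V)$. There is exactly one $y=\Gamma(y_0,f,M)\in C([0,T];H)\cap L^p(0,T;V)$ such that
\[
y(t)=y_0+\int_0^t\big(f-\cA(y+M)\big)\dd s,\qquad t\in[0,T].
\]
If $y_{0,n}\to y_0$, $f_n\wto f$ and $M_n\to M$ in the respective spaces, then $y_n=\Gamma(y_{0,n},f_n,M_n)$ converges to $y$ in $L^2(0,T;H)$, and $y_n(t)\wto y(t)$ in $H$ for every $t$.
\end{prop}

\begin{proof}
If $y$ and $\tilde y$ are solutions, apply Lemma~\ref{lem:key} to $y+M$ and $\tilde y+M$, with $\Theta=0$, $\rho=0$ and $\ell\to\infty$. This gives $y=\tilde y$.

Existence and continuity are proved together. Let $(\varphi_i)\subset V$ be an orthonormal basis of $H$ whose span is dense in $V$, and let $Q_ng=\sum_{i\le n}\langle g,\varphi_i\rangle\varphi_i$. For continuity, let $y_n$ be as in the statement. For existence, put $(f_n,M_n)=(f,M)$ and let $y_n$ solve the ordinary differential equation
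\[
y_n'=Q_n\big(f-\cA(y_n+M)\big),\qquad y_n(0)=Q_ny_0,
\]
which has a local solution by Carath\'eodory's theorem. In both cases, with $u_n=y_n+M_n$,
\begin{equation}\label{eq:deten}
\|y_n(t)\|^2=\|y_n(0)\|^2+2\int_0^t\langle f_n-\cA u_n,u_n-M_n\rangle\dd s .
\end{equation}
By \eqref{eq:young}, the functions $y_n$ exist on $[0,T]$ and are bounded in $C([0,T];H)\cap L^p(0,T;V)$.

For fixed $i$, the functions $(y_n,\varphi_i)$ are bounded in $W^{1,p'}(0,T)$ by \eqref{eq:A}. By the Arzel\`a--Ascoli theorem, along a subsequence they converge uniformly for every $i$, and so $y_n(t)\wto y(t)$ in $H$ for every $t$. Since $V\subset H$ is compact, $\|I-Q_j\|_{V\to H}\to0$ as $j\to\infty$. Hence $y_n\to y$ in $L^2(0,T;H)$, and also $y_n\wto y$ in $L^p(0,T;V)$.

We may assume that $\cA u_n\wto\chi$ in $L^{p'}(0,T;V')$. Then $y(t)=y_0+\int_0^t(f-\chi)\dd s$. Consequently $y\in C([0,T];H)$ and, with $u=y+M$,
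\[
\|y(T)\|^2=\|y_0\|^2+2\int_0^T\langle f-\chi,u-M\rangle\dd s .
\]
Compare this with \eqref{eq:deten} at $t=T$. We have $\int(f_n,y_n)\to\int(f,y)$, $\int\langle\cA u_n,M_n\rangle\to\int\langle\chi,M\rangle$ and $\|y(T)\|\le\liminf_n\|y_n(T)\|$. Thus $\limsup_n\int\langle\cA u_n,u_n\rangle\le\int\langle\chi,u\rangle$, and Lemma~\ref{lem:minty} gives $\chi=\cA u$. So $y$ is a solution, and by uniqueness the whole sequence converges.
\end{proof}

Applied on $[0,t]$, the proposition shows that $\Gamma(y_0,f,M)(t)$ is a Borel function of $y_0$ and of the restrictions of $f$ and $M$ to $[0,t]$. In particular, $\Gamma$ maps adapted data to adapted processes.

\subsection{The delayed scheme and its bounds}
Let $(\psi_j)$ be an orthonormal basis of $\cH$ consisting of products $\varphi_i\otimes k$ with $k\in\cK$. Let $\Pi_n$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_n$. Each process $Z_j(t)=\int_0^t\psi_j\dd Z$ is a real L\'evy process multiplied by some $\varphi_i$, so its paths are c\`adl\`ag in $V$.

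Fix $n\ge1$, and put $\kappa=T/n$ and $t_k=k\kappa$. For $v\in L^2(0,T;H)$ define the delayed average $R_nv$ by
\[
R_nv=\bar v_k\ \text{ on }(t_k,t_{k+1}],\qquad\bar v_0=0,\qquad\bar v_k=\frac1\kappa\int_{t_{k-1}}^{t_k}v\dd s\quad(k\ge1).
\]
By Jensen's inequality, $R_n$ has norm at most one on $L^2(0,T;H)$ and on $L^p(0,T;V)$. Set
\[
M[v](t)=\sum_{k=0}^{n-1}\sum_{j=1}^n\big(\sigma(\bar v_k),\psi_j\big)_{\cH}\big(Z_j(t\wedge t_{k+1})-Z_j(t\wedge t_k)\big).
\]
If $v\in L^2(\Omega_T;H)$ is progressively measurable, then $M[v]=\int_0^\cdot\Pi_n\sigma(R_nv)\dd Z$. We now define, path by path,
\begin{equation}\label{eq:iter}
v^0=0,\qquad v^{i+1}=\Gamma\big(u_0,U,M[v^i]\big)+M[v^i],\qquad u_n:=v^n .
\end{equation}
By induction and \eqref{eq:apriori}, each $v^i$ is adapted and c\`adl\`ag, with $\cN(v^i)<\infty$. The restriction of $M[v]$ to $[0,t_{i+1}]$ depends only on the restriction of $v$ to $(0,t_i]$. A second induction therefore gives $v^{i+1}=v^i$ on $(0,t_i]$. Taking $i=n$, we see that
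\begin{equation}\label{eq:scheme}
u_n(t)=u_0+\int_0^t(U-\cA u_n)\dd s+\int_0^t\Sigma_n\dd Z,\qquad\Sigma_n:=\Pi_n\sigma(R_nu_n).
\end{equation}

\begin{lem}\label{lem:scheme}
There are a constant $C$ and numbers $\eps_n\to0$, depending only on $D$, $T$ and the coefficients, such that for all $n$,
\[
\cN(u_n)\le CB,\qquad\E\int_0^T\|\Sigma_n-\sigma(u_n)\|_{\cH}^2\dd t\le\eps_nB .
\]
\end{lem}

\begin{proof}
From \eqref{eq:apriori} we get $\cN(u_n)\le C\big(B+\E\int_0^T\|u_n\|^2\dd t\big)\le C\big(B+\cN(u_n)^{2/p}\big)$. As $\cN(u_n)$ is finite and $p>2$, the first bound follows. For the second, write
\[
\|\Sigma_n-\sigma(u_n)\|_{\cH}\le\|(I-\Pi_n)\sigma(u_n)\|_{\cH}+\Lambda\|R_nu_n-u_n\| .
\]
The first term is controlled by the bound on $\cN(u_n)$, because
\[
\sup_{v\in V}\frac{\|(I-\Pi_n)\sigma(v)\|_{\cH}^2}{1+\|v\|_V^p}\longrightarrow0 .
\]
Indeed, $\sigma$ maps the ball $\{\|v\|_V\le R\}$ into a compact subset of $\cH$, on which $\Pi_n\to I$ uniformly. Outside this ball the quotient is at most $CR^{2-p}$, for $R\ge1$.

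For the second term, let $0\le t-s\le2\kappa$. By \eqref{eq:scheme}, H\"older's inequality, \eqref{eq:iso} and \eqref{eq:A},
\begin{align*}
\|u_n(t)-u_n(s)\|_{L^{p'}(\Omega;V')}&\le C\kappa^{1/p}\|U-\cA u_n\|_{L^{p'}(\Omega_T;V')}+C\kappa^{1/2}\sup_r\|\Sigma_n(r)\|_{L^2(\Omega;\cH)}\\
&\le C\kappa^{1/p}B^{1/p'} .
\end{align*}
Averaging in $s$ gives the same bound for $u_n(t)-R_nu_n(t)$ when $t>\kappa$. Also, $\|u_n-R_nu_n\|_{L^p(\Omega_T;V)}\le CB^{1/p}$. Since $\|v\|^2\le\|v\|_V\|v\|_{V'}$, we conclude that
\[
\E\int_0^T\|R_nu_n-u_n\|^2\dd t\le\E\int_0^\kappa\|u_n\|^2\dd t+C\kappa^{1/p}B\le C\kappa^{1/p}B .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\mbox{}

\smallskip
\noindent\textbf{Step (i): uniqueness.} Every strong solution is c\`adl\`ag in $H$, by the result quoted with \eqref{eq:ito}. Apply Lemma~\ref{lem:key} to two solutions with the same control, taking $\rho=0$, and let $\ell\to\infty$. This gives \eqref{eq:L1}, and hence uniqueness.

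\smallskip
\noindent\textbf{Step (ii): the scheme is Cauchy.} Apply Lemma~\ref{lem:key} to $u_n$ and $u_k$, with
\[
\Theta=\Sigma_n-\Sigma_k,\qquad\rho=|\Sigma_n-\sigma(u_n)|_{\cK}+|\Sigma_k-\sigma(u_k)|_{\cK}.
\]
By Lemma~\ref{lem:scheme},
\begin{equation}\label{eq:cauchy}
\sup_{t\le T}\E\|u_n(t)-u_k(t)\|_{L^1}\le\frac{CB}\ell\big(1+e^\ell(\eps_n+\eps_k)\big).
\end{equation}
Letting $n,k\to\infty$ and then $\ell\to\infty$, we see that $(u_n)$ is Cauchy in $L^1(\Omega_T\times D)$. It is bounded in $L^p(\Omega_T\times D)$ and $p>2$. By interpolation it converges in $L^2(\Omega_T;H)$ to some $v$, which we may take predictable since $u_n=u_n(\cdot-)$ a.e. By Lemma~\ref{lem:scheme}, $u_n\wto v$ in $L^p(\Omega_T;V)$ and $\Sigma_n\to\sigma(v)$ in $L^2(\Omega_T;\cH)$.

\smallskip
\noindent\textbf{Step (iii): the limit is a solution.} Along a subsequence, $\cA u_n\wto\chi$ in $L^{p'}(\Omega_T;V')$, with $\chi$ progressively measurable. Define
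\[
u(t)=u_0+\int_0^t(U-\chi)\dd s+\int_0^t\sigma(v)\dd Z .
\]
By \eqref{eq:scheme}, for every $t$ we have $u_n(t)\wto u(t)$ in $L^{p'}(\Omega;V')$. The sequence is bounded in $L^2(\Omega;H)$, so it converges weakly there too. In particular $u=v$ a.e.\ on $\Omega_T$, and Lemma~\ref{lem:energy} applies to $u$ with $\alpha=2|\langle U-\chi,u\rangle|$. Thus $u$ is c\`adl\`ag in $H$ and $\cN(u)<\infty$. By \eqref{eq:energy},
\[
2\,\E\int_0^T\langle\cA u_n,u_n\rangle\dd t=\E\|u_0\|^2-\E\|u_n(T)\|^2+\E\int_0^T\big(2(U,u_n)+\|\Sigma_n\|_{\cH}^2\big)\dd t,
\]
and the same identity holds with $(\chi,u,\sigma(v))$ in place of $(\cA u_n,u_n,\Sigma_n)$. The last integral converges, and $\E\|u(T)\|^2\le\liminf_n\E\|u_n(T)\|^2$. Hence
\[
\limsup_n\E\int_0^T\langle\cA u_n,u_n\rangle\dd t\le\E\int_0^T\langle\chi,u\rangle\dd t .
\]
Lemma~\ref{lem:minty} gives $\chi=\cA u$, so $u$ is a strong solution. Since $\E\int_0^T\|\sigma(v)\|_{\cH}^2\dd t\le CB$, the bound \eqref{eq:bound} follows from \eqref{eq:apriori}. \qed

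\medskip
The remaining sections use two by-products of this construction.

\begin{rem}\label{rem:uniform}
Lemma~\ref{lem:key}, applied to $u_n$ and $u$, gives \eqref{eq:cauchy} with $(u,0)$ in place of $(u_k,\eps_k)$. Interpolating as in Step (ii), we obtain
\[
\sup_{t\le T}\E\|u_n(t)-u(t)\|_{L^1}+\E\int_0^T\|u_n-u\|^2\dd t\longrightarrow0 .
\]
For each fixed $B_0$, this convergence is uniform over all stochastic bases and all data with $B\le B_0$.
\end{rem}

\begin{rem}\label{rem:functional}
Let $\Omega_0$ be the product of $C([0,\infty))^{\mathbb N}$ and the space of $\{0,1,\dots,\infty\}$-valued measures on $\tE\times(0,\infty)$, with the $\sigma$-field generated by the evaluations. The noise $Z$ is a random element of $\Omega_0$, and its law $\PP_0$ is the same on every basis. The processes $Z_j$ have deterministic integrands, so they are limits of linear combinations of evaluations of $Z$. They are therefore measurable functions of $Z$, and these functions can be fixed once on $(\Omega_0,\PP_0)$. Hence \eqref{eq:iter} has the form
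\[
u_n=S_n(u_0,U,Z),
\]
where $S_n$ does not depend on the basis. For fixed noise, $v\mapsto M[v]$ is continuous from $L^2(0,T;H)$ to $L^p(0,T;V)$. By Proposition~\ref{prop:det} and induction, $S_n$ and its value at time $T$ are jointly measurable, and
\[
f_k\wto f\ \text{ in }L^2(0,T;H)\quad\Longrightarrow\quad S_n(y_0,f_k,z)\to S_n(y_0,f,z)\ \text{ in }L^2(0,T;H).
\]
\end{rem}

\section{Existence of optimal control: proof of Theorem \ref{thm:control}}\label{sec:control}

Write $\mathbb U=L^2(0,T;H)$ and $\cJ(\pi)=\cJ_0(\pi)+\E\|U\|_{\mathbb U}^2$. Theorem~\ref{thm:main} with $U=0$ provides a weak solution of finite cost. By \eqref{eq:bound} and the Lipschitz continuity of $\Psi$, we have $\cJ_0(\pi)\ge-c\,B^{1/2}$, with $c$ independent of $\pi$. Hence $\inf\cJ$ is finite, and along a minimizing sequence $(\pi_k)$ we have $B\le B_0$ for some $B_0$. We denote the noise and the control of $\pi_k$ by $Z^k$ and $U_k$. Only these two, and not the states, will be passed to the limit.

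\smallskip
\noindent\textbf{Step (a): the terminal value is close to a time average.} Let $\pi$ be a weak solution, and let $s$ be such that $\E\|u(s)\|_V^p<\infty$. Apply \eqref{eq:energy} to the process $u(t)-u(t\wedge s)$, and use \eqref{eq:young} with $y=u(s)$ and H\"older's inequality. This gives
\[
\E\|u(T)-u(s)\|^2\le C(T-s)\big(1+\E\|u(s)\|_V^p\big)+C(T-s)^{1-p'/2}B .
\]
For $\delta\in(0,1)$ define a bounded linear map $\mathcal T_\delta:\mathbb U\to H$ by
\[
\mathcal T_\delta v=\frac1{\log(1/\delta)}\int_0^{(1-\delta)T}\frac{v(s)}{T-s}\dd s .
\]
The weight has total mass one. By Jensen's inequality, \eqref{eq:bound} and $p'<2$,
\begin{equation}\label{eq:terminal}
\E\|u(T)-\mathcal T_\delta u\|^2\le\frac1{\log(1/\delta)}\int_0^T\frac{\E\|u(T)-u(s)\|^2}{T-s}\dd s\le\frac{CB}{\log(1/\delta)} .
\end{equation}

\smallskip
\noindent\textbf{Step (b): approximation of the cost.} Let $\eps>0$. We claim that there is a bounded measurable $g_\eps:\Omega_0\times\mathbb U\to\R$, weakly sequentially continuous in its second variable, such that
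\begin{equation}\label{eq:cost}
|\cJ_0(\pi)-\E\,g_\eps(Z,U)|\le3\eps\qquad\text{for every weak solution $\pi$ with }B\le B_0 .
\end{equation}
Put $G(v)=\|v-u_{\rm det}\|_{\mathbb U}^2+\Psi(\mathcal T_\delta v)$. Each of the following three choices can be made uniformly in $\pi$. By \eqref{eq:terminal}, choose $\delta$ with $|\cJ_0(\pi)-\E\,G(u)|\le\eps$. We have
\[
|G(v)-G(v')|\le c_\delta\big(1+\|v\|_{\mathbb U}+\|v'\|_{\mathbb U}\big)\|v-v'\|_{\mathbb U},
\]
so by Remark~\ref{rem:uniform} we can choose $n$ with $\E|G(u)-G(u_n)|\le\eps$. By Lemma~\ref{lem:scheme}, $G(u_n)$ is uniformly bounded in $L^{p/2}(\Omega)$. As $p/2>1$, truncating it at a large level $\pm K$ changes its mean by at most $\eps$. By Remark~\ref{rem:functional}, the function
\[
g_\eps(z,f)=\max\big\{-K,\min\{K,G(S_n(u_0,f,z))\}\big\}
\]
has the required properties.

\smallskip
\noindent\textbf{Step (c): the limit control.} We use Prokhorov's theorem for stable convergence; see \cite{JM} or \cite[Chapter~2]{HL}. Let $X$ be a Polish space, and let $\mathbb Q_k$ be probability measures on $\Omega_0\times X$ with first marginal $\PP_0$ and with tight second marginals. The theorem provides a subsequence and a probability measure $\mathbb Q$ such that
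\begin{equation}\label{eq:stable}
\int g\dd\mathbb Q_k\to\int g\dd\mathbb Q
\end{equation}
for every bounded measurable $g$ that is continuous in the $X$-variable. In particular, the first marginal of $\mathbb Q$ is $\PP_0$.

Take $X=\{(f,r)\in\mathbb U\times[0,\infty):\|f\|_{\mathbb U}^2\le r\}$, with the weak topology on $\mathbb U$. The sets $\{r\le R\}$ are compact and metrizable, and their interiors cover $X$. So $X$ is a locally compact, second countable Hausdorff space, and hence Polish. Let $\mathbb Q_k$ be the law of $(Z^k,U_k,\|U_k\|_{\mathbb U}^2)$. Since $\int r\dd\mathbb Q_k\le B_0$, the second marginals are tight, and we obtain a limit $\mathbb Q$. Using \eqref{eq:stable} with $g=r\wedge R$ and letting $R\to\infty$, we get
\begin{equation}\label{eq:lsc}
\int\|f\|_{\mathbb U}^2\dd\mathbb Q\le\int r\dd\mathbb Q\le\liminf_k\E\|U_k\|_{\mathbb U}^2 .
\end{equation}

Let $\cG_t$ and $\cG^t$ be the $\sigma$-fields generated, respectively, by the coordinate noise $z$ up to time $t$ and by its increments after $t$. Put $\cF^0_t=\cG_t\vee\sigma(f\mathbf 1_{[0,t]})$. Let $E_1\in\cG_t$ and $E_2\in\cG^t$, and let $\theta$ be a bounded continuous function of finitely many scalar products of $f\mathbf 1_{[0,t]}$ with elements of $\mathbb U$. Because $U_k$ is predictable,
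\[
\int\mathbf 1_{E_1}\mathbf 1_{E_2}\,\theta\dd\mathbb Q_k=\PP_0(E_2)\int\mathbf 1_{E_1}\theta\dd\mathbb Q_k .
\]
By \eqref{eq:stable} the same holds for $\mathbb Q$. Hence $\cG^t$ is independent of $\cF_t^0$ under $\mathbb Q$. Let $\{\cF_t^*\}$ be the usual augmentation of $\{\cF_t^0\}$. Then $\cF_t^*$ is independent of $\cG^s$ for every $s>t$, and therefore of $\cG^t=\bigvee_{s>t}\cG^s$.

Thus $z$ is a noise of the required kind on the completion of $(\Omega_0\times X,\mathbb Q)$ with the filtration $\{\cF_t^*\}$. The process $f$ has a predictable version $U^*$, namely $U^*(t)=\lim_jj\int_{(t-1/j)^+}^tf\dd s$ where this limit exists in $H$, and $0$ elsewhere.

\smallskip
\noindent\textbf{Step (d): optimality.} Solve \eqref{eq:spde} on this basis with the control $U^*$, by Theorem~\ref{thm:main}, and call the resulting weak solution $\pi^*$. By \eqref{eq:lsc} it satisfies $B\le B_0$. Now \eqref{eq:cost} and \eqref{eq:stable} give $\limsup_k|\cJ_0(\pi_k)-\cJ_0(\pi^*)|\le6\eps$ for every $\eps>0$. Together with \eqref{eq:lsc}, this yields $\cJ(\pi^*)\le\lim_k\cJ(\pi_k)=\inf\cJ$. \qed

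\section{Existence of invariant measure: proof of Theorem \ref{thm:inv}}\label{sec:inv}

Let $\mathcal L$ be the algebra of bounded functions on $H$ that are Lipschitz for the $L^1$-norm. Its elements are continuous on $H$. It generates the Borel $\sigma$-field of $H$, because it contains $v\mapsto\arctan\int_Dv\varphi\dd x$ for every $\varphi\in L^\infty(D)$. By \eqref{eq:L1}, $P_t\mathcal L\subset\mathcal L$. By the monotone class theorem, $P_t$ therefore preserves Borel measurability, and it suffices to verify the identities in Theorem~\ref{thm:inv} for $\phi\in\mathcal L$.

\smallskip
\noindent\textbf{Step (i): the semigroup property.} On any basis, let $u$ be the uncontrolled solution with an initial datum $u_0\in L^2(\Omega,\cF_0;H)$ of law $\nu$. Since $u_0$ is independent of $Z$, Remark~\ref{rem:functional} gives
\[
\E\,\phi(u_n(T))=\int_H\int_{\Omega_0}\phi\big(S_n(v,0,z)(T)\big)\,\PP_0(\mathrm dz)\,\nu(\mathrm dv).
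\]
By Remark~\ref{rem:uniform}, the left side tends to $\E\,\phi(u(T))$, and the inner integral tends to $P_T\phi(v)$ for each $v$. Hence $\E\,\phi(u(T))=\E\,P_T\phi(u_0)$. We apply this to $u(s+\cdot,v)$, which is a solution for the filtration $\{\cF_{s+t}\}_{t\ge0}$ and the increments of the noise after time $s$. The result is $P_{s+T}\phi=P_sP_T\phi$, where $s\ge0$ and $T>0$ are arbitrary.

\smallskip
\noindent\textbf{Step (ii): the Krylov--Bogoliubov argument.} Let $\mu_k$ be the average over $s\in(0,k)$ of the laws of $u(s,0)$. By \eqref{eq:energy} and \eqref{eq:young},
\[
\frac1k\,\E\int_0^k\|u(s,0)\|_V^p\dd s\le C,
\]
with $C$ independent of $k$. Closed balls of $V$ are compact in $H$, so $(\mu_k)$ is tight on $H$. Let $\mu$ be the weak limit of a subsequence. For $\phi\in\mathcal L$, Step (i) gives
\[
\Big|\int_H(P_t\phi-\phi)\dd\mu_k\Big|=\frac1k\Big|\int_k^{k+t}P_s\phi(0)\dd s-\int_0^tP_s\phi(0)\dd s\Big|\le\frac{2t}k\sup|\phi| .
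\]
Both $\phi$ and $P_t\phi$ are bounded and continuous on $H$. Letting $k\to\infty$, we obtain $\int P_t\phi\dd\mu=\int\phi\dd\mu$. \qed

\begin{thebibliography}{99}

\bibitem{AL} H.~W. Alt and S.~Luckhaus. Quasilinear elliptic-parabolic differential equations. \emph{Math. Z.} 183 (1983), 311--341.

\bibitem{DGG} K.~Dareiotis, M.~Gerencs\'er and B.~Gess. Entropy solutions for stochastic porous media equations. \emph{J. Differential Equations} 266 (2019), 3732--3763.

\bibitem{GK} I.~Gy\"ongy and N.~V. Krylov. On stochastic equations with respect to semimartingales II. It\^o formula in Banach spaces. \emph{Stochastics} 6 (1982), 153--173.

\bibitem{GR} I.~Gy\"ongy and M.~R\'asonyi. A note on Euler approximations for SDEs with H\"older continuous diffusion coefficients. \emph{Stochastic Process. Appl.} 121 (2011), 2189--2200.

\bibitem{HL} E.~H\"ausler and H.~Luschgy. \emph{Stable Convergence and Stable Limit Theorems}. Springer, Cham, 2015.

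\bibitem{HZ} M.~Hofmanov\'a and T.~Zhang. Quasilinear parabolic stochastic partial differential equations: existence, uniqueness. \emph{Stochastic Process. Appl.} 127 (2017), 3354--3371.

\bibitem{JM} J.~Jacod and J.~M\'emin. Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e. \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, Springer, 1981, 529--546.

\bibitem{KM} Kavin R and A.~K. Majee. Nonlinear SPDE driven by L\'evy noise: Well-posedness, optimal control and invariant measure. arXiv:2306.04303, 2023.

\bibitem{KuM} A.~Kumar and M.~T. Mohan. Well-posedness of a class of stochastic partial differential equations with fully monotone coefficients perturbed by L\'evy noise. arXiv:2209.06657, 2022.

\bibitem{KL} K.~L. Kuttler and J.~Li. Non monotone stochastic evolution equations. arXiv:1302.5969, 2013.

\bibitem{Lions} J.-L. Lions. \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}. Dunod, Paris, 1969.

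\bibitem{M20} A.~K. Majee. Stochastic optimal control of a evolutionary $p$-Laplace equation with multiplicative L\'evy noise. \emph{ESAIM Control Optim. Calc. Var.} 26 (2020); arXiv:1907.03412.

\bibitem{RSZ} M.~R\"ockner, S.~Shang and T.~Zhang. Well-posedness of stochastic partial differential equations with fully local monotone coefficients. arXiv:2206.01107, 2022.

\bibitem{SZ} K.~Schmitz and A.~Zimmermann. Well-posedness of stochastic evolution equations with H\"older continuous noise. arXiv:2403.11917, 2024.

\bibitem{VZ19} G.~Vallet and A.~Zimmermann. Well-posedness for a pseudomonotone evolution problem with multiplicative noise. \emph{J. Evol. Equ.} 19 (2019), 153--202.

\bibitem{VZ21} G.~Vallet and A.~Zimmermann. Well-posedness for nonlinear SPDEs with strongly continuous perturbation. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 151 (2021), 265--295.

\bibitem{YW} T.~Yamada and S.~Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11 (1971), 155--167.

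\end{thebibliography}

\end{document}
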